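# Nonconvex ADMM in Every Fair Update Order: Stationarity from Generic Diagonal Penalties

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The flexible alternating direction method of multipliers (ADMM) updates only some of its blocks at each iteration. Its nonconvex convergence theory requires every block to be updated within a fixed period, or with a probability bounded away from zero. We study *fair* orders, which only update every block infinitely often. The method can then fail, even on a quadratic consensus problem and for an open set of admissible scalar penalties.

We show that the failure disappears when the penalty differs slightly from one coordinate to another. Take any piecewise smooth consensus problem with Lipschitz agent gradients, a weakly convex regularizer and bounded level sets. For almost every diagonal penalty above the usual threshold, the iterates approach the stationary set in every fair order. The objective is not perturbed. The number of epochs needed for a given accuracy is bounded independently of the order, and the bound is polynomial for semialgebraic data.

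For the sharing problem, the multi-block ADMM can fail in a fair order for every large penalty. Under analogous assumptions, an arbitrarily small generic correction repairs it.

## 1. INTRODUCTION

Suppose that a server and $K$ agents wish to solve

$$\min_{x\in\mathbb R^n}\ f(x)=h(x)+\sum_{k=1}^K g_k(B_kx).\tag{1.1}$$

Here $B_k\in\mathbb R^{n_k\times n}$, each $g_k$ is differentiable and possibly nonconvex, and $h$ may be nonsmooth and encode constraints. The choice $B_k=I$ gives the consensus problem. Other choices let each agent see only part of $x$.

Give agent $k$ a copy $x_k$ of $B_kx$, a multiplier $y_k$ and a positive diagonal penalty matrix $R_k$. With $\|v\|_R^2=v^TRv$, the augmented Lagrangian is

$$\mathcal L=h(x)+\sum_{k=1}^K\Big(g_k(x_k)+\langle y_k,x_k-B_kx\rangle+\tfrac12\|x_k-B_kx\|_{R_k}^2\Big).\tag{1.2}$$

> **Algorithm 1. Flexible ADMM for problem (1.1)**
>
> Start with $\partial h(x^0)\ne\emptyset$ and $y_k^0=-\nabla g_k(x_k^0)$. At iteration $t+1$, a set $C^{t+1}\subseteq\{0,\dots,K\}$ is selected.
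>
> If $0\in C^{t+1}$, the server obtains $x^{t+1}$ by minimizing $\mathcal L$ over $x$.
>
> Then each agent $k\in C^{t+1}$ computes
> $$x_k^{t+1}=\arg\min_{x_k}\ g_k(x_k)+\langle y_k^t,x_k\rangle+\tfrac12\|x_k-B_kx^{t+1}\|_{R_k}^2,$$
> $$y_k^{t+1}=y_k^t+R_k(x_k^{t+1}-B_kx^{t+1}).$$
>
> All other variables keep their values.

For $B_k=I$, $R_k=\rho_kI$ and convex $h$, this is the flexible ADMM of Hong, Luo and Razaviyayn [1]. They proved that its limit points are stationary under two rules. The essentially cyclic rule selects each index in every $T$ consecutive iterations. The randomized rule selects each index with conditional probability at least $p_{\min}$.

Their condition on the penalty involves neither $T$ nor $p_{\min}$. This suggests asking whether any rule is needed. Call the order $(C^t)$ **fair** if every index is selected infinitely often. A fair order may be chosen by an adversary who sees the iterates, and it may leave agents idle for arbitrarily long times.

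The published nonconvex theory that we know does not cover such orders with fixed parameters. The ADMM analyses in [2–4] update every block at every iteration. Block coordinate and incremental methods are analyzed under essentially cyclic or randomized rules [5–7]. Asynchronous ADMM assumes a bound on the delays, and its parameters grow with that bound [8, 9]. Unbounded delays have been handled by shrinking the steps as the delays grow [10, 11]. Results for arbitrary fair orders with fixed parameters rely on contraction or monotonicity [12, Ch. 6], or on convexity [13, 14].

In this paper we answer the question for piecewise smooth problems with bounded level sets, under smoothness and penalty conditions like those of [1].

* Both flexible algorithms of [1] can fail in a fair order, although their subproblems are strongly convex. For general $B_k$, no large scalar penalties prevent this (Theorem 4.1).
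* For **every** problem in the class and **almost every** admissible diagonal penalty, Algorithm 1 approaches the stationary set in **every** fair order (Theorem 2.1). With an acceptance test at the server, unbounded delays are also allowed (Corollary 2.2).
* The same conclusion holds for the multi-block sharing algorithm after an arbitrarily small generic correction that preserves its fixed points (Theorem 3.1).

The mechanism is as follows. An idle agent acts on the server through a quadratic upper model of its cost, as in incremental majorization methods [6, 15]. The other blocks can move far from this agent at little cost only along a continuum of stationary points of the resulting surrogate problem. The linear term of the model depends on the history, so the adversary controls it. For this reason, theorems about generic linear perturbations [16, 17] do not apply. The curvature of the model, however, is the penalty. Lemma 5.1 shows that a generic diagonal curvature excludes such continua for all linear terms at once.

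## 2. THE CONSENSUS PROBLEM

We call a finite family of functions on a set $\mathcal D$ **piecewise smooth** if, for every $p$, the set $\mathcal D$ is a countable union of $C^p$ submanifolds on each of which all the functions are $C^p$. Throughout, $\partial$ denotes the subdifferential of a weakly convex function. Let $\rho_k$ be the smallest diagonal entry of $R_k$.

**Assumption A.**

A1. Each $\nabla g_k$ is $L_k$-Lipschitz. The function $h$ is proper and closed, and $h+\frac\mu2\|\cdot\|^2$ is convex for some $\mu\ge0$.

A2. The level sets of $f$ are bounded.

A3. The functions $h,g_1(B_1\cdot),\dots,g_K(B_K\cdot)$ are piecewise smooth on $\operatorname{dom}h$.

A4. $\rho_k>2L_k$ for all $k$, and $\sum_kB_k^TR_kB_k\succ\mu I$.

Some comments on these conditions are in order.

* The inequality $\rho_k>2L_k$ is the condition of [1] when the strong convexity modulus of the agent's subproblem is estimated by $\rho_k-L_k$.
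* Condition A2 holds when $\operatorname{dom}h$ is compact.
* Condition A3 is not needed in [1]. It holds if each function is the sum of a $C^\infty$ function and a semialgebraic one. Indeed, finitely many semialgebraic functions are $C^p$ on the cells of a common finite decomposition into $C^p$ manifolds. The same is true in any o-minimal structure [18].

Let $X^*=\{x:0\in\partial f(x)\}$. A point is **$\varepsilon$-stationary** if it lies within $\varepsilon$ of some $\hat x$ with $\operatorname{dist}(0,\partial f(\hat x))\le\varepsilon$. We divide time into consecutive **epochs**, each ending as soon as every index has been selected in it. The lengths of the epochs are unrestricted.

**Theorem 2.1.** *Suppose that A1–A3 hold. There is a Lebesgue null set $\mathcal N$ of diagonal penalties $(R_1,\dots,R_K)$, depending only on the problem, with the following property. For every penalty outside $\mathcal N$ that satisfies A4, and every initial point of Algorithm 1:*

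1. *In every fair order, the iterates are bounded and*
$$x_k^t-B_kx^t\to0,\qquad y_k^t+\nabla g_k(B_kx^t)\to0,\qquad\operatorname{dist}(x^t,X^*)\to0.$$
*If the points of $X^*$ are isolated, the iterates converge.*
2. *For every $\varepsilon>0$ there is a finite $J(\varepsilon)$, independent of the order, such that at most $J(\varepsilon)$ epochs contain an iterate $x^t$ that is not $\varepsilon$-stationary. If $h$ and the $g_k$ are semialgebraic, then $J(\varepsilon)=O(\varepsilon^{-\kappa})$ for some finite $\kappa$.*
3. *If, in a fair order, $f$ is strongly convex near a limit point $x^*$, then $\|x^t-x^*\|=O(\vartheta^{\,j})$ for $t$ in epoch $j$. The factor $\vartheta<1$ does not depend on the order.*

To use the theorem, take any penalty satisfying A4. Multiply its entries, once, by independent uniform numbers from $[1,1+\epsilon]$. With probability one, the result works against all fair orders, including those chosen with knowledge of the draw.

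The quantities $J$ and $\kappa$ depend on the problem, the penalty and the initial point. We do not obtain explicit values for them.

We next allow agents to work with outdated information. In the **delayed variant**, an agent $k\in C^{t+1}$ computes a candidate pair $(x_k^+,y_k^+)$ using $x^\tau$ in place of $x^{t+1}$. Here $\tau$ is any time between the agent's previous selection and $t+1$. The candidate is accepted if

$$\|B_k(x^{t+1}-x^\tau)\|\le\sigma_k\|x_k^+-x_k^t\|,\tag{2.1}$$

where

$$\sigma_k=\frac{\gamma_k}{2(\|R_k\|+L_k)},\qquad\gamma_k=\frac{\rho_k-L_k}2-\frac{L_k^2}{\rho_k}>0.$$

Otherwise the agent keeps its old pair. When there is no delay, the test always passes.

**Corollary 2.2.** *Under the hypotheses of Theorem 2.1, and with the same set $\mathcal N$, conclusion 1 holds for the delayed variant in every fair order, with no bound on the delays.*

## 3. THE SHARING PROBLEM

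We now turn to

$$\min\ f(x_1,\dots,x_K)=\sum_{k=1}^Kg_k(x_k)+\ell(u),\qquad u=\sum_{k=1}^KA_kx_k\in\mathbb R^M.\tag{3.1}$$

Here the agents' costs may be nonsmooth and may include constraints. The multi-block ADMM of [1] introduces a copy $x$ of $u$ and a multiplier $y$. In that method an idle agent contributes a fixed vector $A_kx_k$, and Theorem 4.1 shows that a large penalty does not help.

We therefore let the contribution of an idle agent respond slightly to the multiplier. Agent $k$ stores a price $p_k\in\mathbb R^M$. For a positive diagonal matrix $D$, put $s=D\sum_k(p_k-y)$ and

$$\mathcal L_D=\sum_kg_k(x_k)+\ell(x)+\langle y,x-u\rangle+\frac12\sum_k\|p_k-y\|_D^2+\frac\rho2\|x-u-s\|^2.\tag{3.2}$$

> **Algorithm 2. Flexible ADMM with stored prices for problem (3.1)**
>
> Start with $\partial g_k(x_k^0)\ne\emptyset$ and $y^0=-\nabla\ell(x^0)$. At iteration $t+1$, a set $C^{t+1}\subseteq\{0,\dots,K\}$ is selected.
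>
> The agents $k\in C^{t+1}$, one after another, minimize $\mathcal L_D$ over $(x_k,p_k)$.
>
> If $0\in C^{t+1}$, the server minimizes $\mathcal L_D$ over $x$. It then replaces $y$ by $y+\rho(x-u-s)$, with $s$ evaluated at the old $y$.
>
> All other variables keep their values.

For $D=0$ the prices drop out, and this is Algorithm 3 of [1]. For $D\succ0$, eliminating $p_k$ leaves a subproblem of the usual form with penalty $(\rho^{-1}I+D)^{-1}$. At a fixed point $p_k=y$ and $s=0$, so $D$ introduces no bias.

**Assumption B.**

B1. $\nabla\ell$ is $L$-Lipschitz. Each $g_k$ is proper and closed, and $g_k+\frac\mu2\|\cdot\|^2$ is convex for some $\mu\ge0$.

B2. The level sets of $f$ are bounded.

B3. Each of $\ell,g_1,\dots,g_K$ is piecewise smooth on its domain.

B4. With $\chi=K\rho\|D\|$, we have $\rho>2L$, $\chi\le1$, and
$$\rho(\rho-L)>2(1+\chi)^2L^2,\qquad\rho A_k^TA_k\succ(1+\chi)\mu I\quad\text{for all }k.$$

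If $\rho>2L$ and $\rho A_k^TA_k\succ\mu I$ for all $k$, then B4 holds for all sufficiently small $D$.

**Theorem 3.1.** *Suppose that B1–B3 hold, and fix $\rho$. For almost every positive diagonal $D$ satisfying B4, the following hold from every initial point of Algorithm 2.*

1. *In every fair order, the iterates are bounded, $x^t-u^t\to0$, and $p_k^t-y^t\to0$. The distance from $(x_1^t,\dots,x_K^t)$ to the stationary set of (3.1) tends to zero. If the stationary points are isolated, the iterates converge.*
2. *The number of epochs containing an iterate $(x_1^t,\dots,x_K^t)$ that is not $\varepsilon$-stationary is bounded independently of the order. If $\ell$ and the $g_k$ are semialgebraic, the bound is polynomial in $1/\varepsilon$.*

## 4. EXAMPLES OF NONCONVERGENCE

The following examples show that "diagonal" cannot be replaced by "scalar" in Theorem 2.1, and that $D$ cannot be dropped from Theorem 3.1. Unlike in Powell's cycling example for coordinate descent [19], all subproblems here are strongly convex. Examples 1 and 3 satisfy the assumptions that [1] places on the problem and the penalty.

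**Theorem 4.1.** *In each case below, some initial point and fair order produce bounded iterates with a nonstationary limit point.*

1. *Algorithm 1 with $B_k=I$, where $h$ is the indicator of the unit disk in $\mathbb R^2$, $g_1(x)=g_2(x)=\beta x^{(1)}$, and $g_k(x)=-\frac12\|x\|^2$ for $k\ge3$. Here $\beta\ge2$, $K\ge200\beta$, and $R_k=\rho_kI$ with any $\rho_k\in(\beta,1.05\beta)$.*
2. *Algorithm 1 on one fixed three-agent problem satisfying A1–A3, with $R_k=\rho_kI$ and any $\rho_1,\rho_2,\rho_3\ge20$.*
3. *Algorithm 2 with $D=0$ on one fixed box-constrained quadratic problem with three scalar blocks, and any $\rho\ge20$.*

*In cases 2 and 3, no limit point is stationary.*

**Proof.** In each example a position $\xi$ travels between two stations $\alpha_2<\alpha_1$, driven by two small positive numbers $q_1,q_2$.

A *leg* toward $\alpha_1$ starts with $\xi=\alpha_2+O(q_1)$ and $q_2/q_1\in[\frac18,\frac14]$. It consists of *moves*, each of which uses the server and all agents $k\ge3$, followed by one update of agent 1. We will exhibit an increasing affine function $\hat q$ of $\xi$, vanishing at $\alpha_1+O(q_1)$, with two properties.

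(a) While $\hat q<q_2/6$, each move increases $\hat q$ by at most $q_1/128$, and by at least a positive amount that is fixed during the leg.

(b) When $\hat q$ first reaches or exceeds $q_2/6$, updating agent 1 replaces $(q_1,q_2)$ by $(\hat q,q_2)+O(q_1^2)$.

By (a), the leg is finite and ends with $\hat q/q_2\in[\frac16,\frac16+\frac1{16}]$. Suppose that the initial $q_1$ is small enough. By (b), the new ratio $q_1/q_2$ lies in $[\frac18,\frac14]$, and $\max(q_1,q_2)$ has shrunk by a factor of at least 3. The next leg is the mirror image, with the roles of agents 1 and 2 exchanged.

Continuing in this way gives a fair order in which $\xi$ accumulates at both stations. It remains to verify (a) and (b). Write $\nu(\xi)=(\cos\xi,\sin\xi)$.

*Case 1.* By the law of cosines, there are $\alpha_2<0<\alpha_1$ with
$$\rho_1\nu(\alpha_1)+\rho_2\nu(\alpha_2)=2\beta\nu(0),\qquad\cos(\alpha_1-\alpha_2)>0.8.$$
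We maintain
$$x=\nu(\xi),\qquad x_1=\nu(\alpha_1+q_1/\rho_1),\qquad x_2=\nu(\alpha_2-q_2/\rho_2).$$
An update of agent 1 sets $x_1=x$. So (b) holds with $\hat q=\rho_1(\xi-\alpha_1)$.

An update of an agent $k\ge3$ multiplies $x_k-x$ by $-1/(\rho_k-1)$, which has modulus below one. A move repeats these updates sufficiently often and then updates the server. Since $y_k=x_k$ for $k\ge3$, the server projects onto the disk the point
$$\frac{\Lambda\nu(\xi)+U+E}{\sum_k\rho_k},\qquad\Lambda=\sum_{k\ge3}(\rho_k+1),\qquad U=\rho_1x_1+\rho_2x_2-2\beta\nu(0).$$
The repetitions make the error satisfy $\|E\|\le q_1/8$. We have $\|U\|\le q_1+q_2$ and $\Lambda>1+\sum_k\rho_k$, so this point lies outside the disk.

By the mean value theorem, for some $|\zeta_1|,|\zeta_2|\le\pi/3$,
$$\langle U,\nu'(\xi)\rangle=q_1\cos\zeta_1-q_2\cos\zeta_2\ge q_1/4.$$
Thus the increase of $\xi$ is bounded below during the leg, and it is at most $2q_1/\Lambda$. Since $2\rho_1/\Lambda\le2.1/(K-2)<1/128$, property (a) holds. The only stationary points on the unit circle are $\pm\nu(0)$, so the limit point $\nu(\alpha_1)$ is not stationary.

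*Case 2.* Let $x=(z_1,z_2,\xi)\in\mathbb R^2\times\mathbb R^2\times\mathbb R$, and let $B_1,B_2,B_3$ select these three components. Put $g_k=0$, $\alpha_1=-\alpha_2=\pi/8$, and
$$h(x)=-\sum_{j=1}^2\langle z_j,\nu(\xi)-\nu(\alpha_j)\rangle\quad\text{on }[-1,1]^5,$$
with $h=+\infty$ elsewhere. Then A1 holds with $\mu=5$.

An agent's update copies $B_kx$ into $x_k$. In the interior of the cube, the server's optimality conditions are
$$z_j=x_j+\frac{\nu(\xi)-\nu(\alpha_j)}{\rho_j},\qquad\rho_3(\xi-x_3)=\langle U,\nu'(\xi)\rangle,\qquad U=\sum_{j=1}^2\Big(x_j-\frac{\nu(\alpha_j)}{\rho_j}\Big).$$
Define $q_1,q_2$ by $U=q_1\nu'(\alpha_1)-q_2\nu'(\alpha_2)$, and start with $x_j=\nu(\alpha_j)/\rho_j+O(q_1)$.

A move updates agent 3 and then the server. It gives
$$\rho_3(\xi^+-\xi)=q_1\cos(\xi^+-\alpha_1)-q_2\cos(\xi^+-\alpha_2)\in[q_1/4,\,q_1].$$
An update of agent 1 adds $(\nu(\xi)-\nu(\alpha_1))/\rho_1$ to $U$. Hence (a) and (b) hold with $\hat q=q_1+(\xi-\alpha_1)/\rho_1$.

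The total movement of $x_1$ and $x_2$ is of the order of the initial $q_1$. So the displayed conditions have a solution in a fixed compact subset of the open cube. By strong convexity, this solution is the server's minimizer. Finally, $\nabla h$ never vanishes, because $\nu(\xi)$ cannot equal both $\nu(\alpha_1)$ and $\nu(\alpha_2)$.

*Case 3.* Let $A_k$ be the $k$th unit vector of $\mathbb R^3$, and let $g_k$ be the indicator of $[-2,2]$. Write $u=(q_1,q_2,\xi)$, and put
$$\ell(u)=q_1(1-\xi)+q_2(1+\xi),\qquad\alpha_1=-\alpha_2=1.$$
Here $L=\sqrt2$. A server update satisfies $\rho(x^+-u)=\nabla\ell(x)-\nabla\ell(x^+)$. It therefore multiplies $\|x-u\|$ by at most $L/(\rho-L)<1$.

Agent $k$ returns the $k$th entry of $x-\nabla\ell(x)/\rho$ whenever that entry lies in $[-2,2]$. By first repeating the server update, we can thus perform the step $u_k\leftarrow u_k-\partial_k\ell(u)/\rho$ with an arbitrarily small error.

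A move is such a step for $k=3$, and it adds approximately $(q_1-q_2)/\rho$ to $\xi$. Properties (a) and (b) hold with $\hat q=q_1+(\xi-1)/\rho$. All limit points lie in the open box, where $\partial_1\ell+\partial_2\ell=2$. None of them is stationary. ∎

## 5. CONVERGENCE ANALYSIS

### 5.1. Generic curvature and arbitrary linear terms

We use the Morse–Sard theorem [20]: the critical values of a real $C^p$ function on a second countable $C^p$ manifold of dimension at most $p$ form a null set. We apply it to several points at a time, in the spirit of multijet transversality [21].

**Lemma 5.1.** *Let $z:\mathbb R^n\to\mathbb R^d$ be linear, and put $p=(n+1)(d+2)$. Let $M_1,M_2,\dots$ be $C^p$ submanifolds of $\mathbb R^n$, and let $F$ be a function that is $C^p$ on each of them. For $\lambda,c\in\mathbb R^d$ and $a\in\mathbb R$, define*

$$G(x)=F(x)+\sum_{i=1}^d\Big(\frac{\lambda_i}2z_i(x)^2+c_iz_i(x)\Big)+a,\tag{5.1}$$

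$$Z(\lambda,c,a)=\{z(x):\ G(x)=0\text{ and }x\text{ is a critical point of some }G|_{M_j}\}.$$

*For almost every $\lambda$, we have $|Z(\lambda,c,a)|\le2^d$ for all $c$ and $a$.*

**Proof.** Suppose that $Z=Z(\lambda,c,a)$ has more than $2^d$ points.

We first claim that some $z_i^2$ does not agree on $Z$ with an affine function. Otherwise, by induction on the degree, every polynomial would agree on $Z$ with a combination of the $2^d$ multilinear monomials. This is impossible, because polynomials interpolate arbitrary values at $2^d+1$ distinct points.

Fix such an $i$. Choose $Q\subseteq\{1,\dots,d\}$ so that $1$ and $(z_j)_{j\in Q}$ form a basis of the affine functions restricted to $Z$. The $m=|Q|+2$ functions

$$1,\qquad(z_j)_{j\in Q},\qquad z_i^2/2\tag{5.2}$$

are linearly independent on $Z$. Hence there are points $\bar x^l\in M_{j_l}$, $l=1,\dots,m$, such that:

* $G(\bar x^l)=0$, and $\bar x^l$ is critical for $G|_{M_{j_l}}$;
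* the $m\times m$ matrix of values of (5.2) at the points $z(\bar x^l)$ is invertible.

Let $\mathcal U$ be the open subset of $M_{j_1}\times\dots\times M_{j_m}$ on which this matrix is invertible. Keep $\lambda_{-i}=(\lambda_j)_{j\ne i}$ fixed. Given $(x^1,\dots,x^m)\in\mathcal U$ and arbitrary values of $(c_j)_{j\notin Q}$, the linear equations
$$G(x^1)=\dots=G(x^m)=0$$
determine $a$, $(c_j)_{j\in Q}$ and $\lambda_i$ uniquely. Let $\Theta$ denote the resulting value of $\lambda_i$. It is a $C^p$ function on $\mathcal U\times\mathbb R^{d-|Q|}$, a manifold of dimension at most $n(d+2)+d\le p$.

At the point formed by the $\bar x^l$ and the original $(c_j)_{j\notin Q}$, the function $\Theta$ equals the original $\lambda_i$. Differentiate the equations at this point in any tangent direction. The variations of the $x^l$ contribute nothing, because each $\bar x^l$ is critical. We obtain
$$\dot a+\sum_{j=1}^d\dot c_j\,z_j(\bar x^l)+\frac{\dot\Theta}2\,z_i(\bar x^l)^2=0,\qquad l=1,\dots,m.$$
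On $Z$, the affine function $\dot a+\sum_j\dot c_jz_j$ is a combination of $1$ and $(z_j)_{j\in Q}$. Invertibility therefore forces $\dot\Theta=0$. So $\lambda_i$ is a critical value of $\Theta$.

The function $\Theta$ is determined by $\lambda_{-i}$ and the discrete data $(i,Q,j_1,\dots,j_m)$. Fix the discrete data, and consider the set of $\lambda$ for which $\lambda_i$ is a critical value of $\Theta$. This set is the continuous image of a closed subset of a $\sigma$-compact manifold, so it is measurable. Its sections at fixed $\lambda_{-i}$ are null by the Morse–Sard theorem. By Fubini's theorem, the set is null. There are only countably many choices of discrete data, which completes the proof. ∎

We will combine this lemma with a simple observation. If $G$ is weakly convex and $0\in\partial G(x)$, then $G(x')\ge G(x)-O(\|x'-x\|^2)$. Thus $x$ is critical for the restriction of $G$ to any submanifold through $x$ on which $G$ is $C^1$.

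### 5.2. Descent in an arbitrary order

Let $\mathcal W$ be a compact set of states $w=(w_0,\dots,w_K)$. Let $\Psi:\mathcal W\to\mathbb R$ be continuous, let $r=(r_0,\dots,r_K):\mathcal W\to\mathbb R^N$ be Lipschitz, and fix $\gamma>0$.

A **$k$-step** goes from $w\in\mathcal W$ to $w^+\in\mathcal W$, changes only block $k$, and satisfies

$$\Psi(w)-\Psi(w^+)\ge\gamma\big(\|w^+-w\|^2+\|r_k(w)\|^2\big).\tag{5.3}$$

A **run** is a sequence of consecutive steps. For $S\subseteq\{0,\dots,K\}$, $\bar w\in\mathcal W$ and $\eta\ge0$, let $E_S(\bar w,\eta)$ be the set of $w\in\mathcal W$ such that
$$w_k=\bar w_k\ \ (k\notin S),\qquad\|r_k(w)\|\le\eta\ \ (k\in S),\qquad|\Psi(w)-\Psi(\bar w)|\le\eta.$$

The proof below uses induction on the number of distinct blocks in a run. This device goes back to work on unrestricted products of contractions [22].

**Lemma 5.2.** *Suppose that*

$$r\big(E_S(\bar w,0)\big)\text{ is finite for all }S\text{ and }\bar w.\tag{F}$$

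*Then the following hold.*

1. *There is a function $\omega$, with $\omega(\delta)\to0$ as $\delta\downarrow0$, such that $\|r(w)-r(w')\|\le\omega(\delta)$ for any two states of any run along which $\Psi$ decreases by at most $\delta$.*
2. *Along every infinite run, $r$ converges. The limit of $r_k$ is zero if there are infinitely many $k$-steps.*
3. *Divide a run into segments that each contain a step of every block. At most $J(\varepsilon)$ of them contain a state with $\|r\|>\varepsilon$, where $J(\varepsilon)$ is finite and independent of the run. If $\mathcal W$, $\Psi$ and $r$ are semialgebraic, then $J(\varepsilon)=O(\varepsilon^{-\kappa})$ for some $\kappa$.*

**Proof.** Let $\varphi(\eta)$ be the supremum of the lengths of intervals contained in
$$r^{(i)}\big(E_S(\bar w,\eta)\big)+[-\eta,\eta],$$
taken over all $S$, all $\bar w$ and all scalar components $r^{(i)}$ of $r$. The function $\varphi$ is finite and nondecreasing.

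We claim that $\varphi(\eta)\to0$ as $\eta\downarrow0$. Otherwise there are $\epsilon>0$ and $\eta_j\to0$, with corresponding states $\bar w_j$ and intervals $[a_j,a_j+\epsilon]$. Passing to a subsequence, we may fix $S$ and $i$ and assume that $\bar w_j\to\bar w$ and $a_j\to a$.

For each $b\in[0,\epsilon]$, choose $w_j\in E_S(\bar w_j,\eta_j)$ with $|r^{(i)}(w_j)-a_j-b|\le\eta_j$. Any cluster point $w$ of $(w_j)$ lies in $E_S(\bar w,0)$ and has $r^{(i)}(w)=a+b$. This contradicts (F), and the claim follows.

We now construct a modulus $\omega_m$ for finite runs that use at most $m$ distinct blocks. Put $\omega_0=0$. Consider a run that starts at $\bar w$, uses exactly the blocks in a set $S$ of size $m$, and has total decrease at most $\delta$.

By (5.3) and the Lipschitz property, there is a constant $C_0$ with two properties. Each step changes $r$ by at most $C_0\sqrt\delta$. Also, $\|r_k\|\le C_0\sqrt\delta$ at both ends of a $k$-step.

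Let $k\in S$. Every state of the run is joined to an end of some $k$-step by a subrun that contains no $k$-step. That subrun uses at most $m-1$ blocks. Hence, at every state,

$$\|r_k\|\le\eta:=\omega_{m-1}(\delta)+C_0\sqrt\delta+\delta\qquad(k\in S).\tag{5.4}$$

The whole run therefore lies in $E_S(\bar w,\eta)$. Successive values of $r^{(i)}$ differ by at most $\eta$. So the interval between its smallest and largest values lies in $r^{(i)}(E_S(\bar w,\eta))+[-\eta,\eta]$. We may thus take
$$\omega_m(\delta)=\max\{\omega_{m-1}(\delta),\ \sqrt N\,\varphi(\eta)\}.$$
Part 1 follows with $\omega=\omega_{K+1}$.

Along an infinite run, $\Psi$ converges. Part 1, applied to the tails of the run, shows that $r$ is Cauchy. Together with (5.3), this gives part 2.

On a segment that uses every block and has decrease at most $\delta$, every state satisfies
$$\|r\|\le\sqrt{K+1}\,\big(\omega(\delta)+C_0\sqrt\delta\big).$$
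Choose $\delta>0$ so that the right side is at most $\varepsilon$. At most $(\max\Psi-\min\Psi)/\delta$ segments can have a larger decrease.

In the semialgebraic case, $\varphi$ is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic function of one variable that tends to zero as $\eta\downarrow0$ is $O(\eta^\theta)$ for some $\theta>0$ [23, §2.6]. By the recursion, $\omega$ also has a power bound near zero. So $\delta$ can be taken to be a constant times a power of $\varepsilon$. ∎

### 5.3. Proofs of Theorem 2.1 and Corollary 2.2

**Step 1: descent.** This step follows [1]. The agent's optimality condition maintains $y_k=-\nabla g_k(x_k)$. We can therefore take $w=(x,x_1,\dots,x_K)$ as the state, and (1.2) becomes
$$\Psi(w)=h(x)+\sum_k\psi_k(B_kx;x_k),$$
$$\psi_k(z;x_k)=g_k(x_k)+\langle\nabla g_k(x_k),z-x_k\rangle+\tfrac12\|z-x_k\|_{R_k}^2.$$

By A4, $\Psi$ is strongly convex in $x$. Its minimizer $P(w)$ is a Lipschitz function of $(x_1,\dots,x_K)$. Put
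$$r_0(w)=P(w)-x,\qquad r_k(w)=B_kx-x_k\quad(k\ge1).$$
A server update moves $x$ by $r_0$, and it satisfies (5.3) by strong convexity.

Let $\Delta$ be the change of $x_k$ in an agent's update. The primal minimization lowers $\mathcal L$ by at least $\frac12(\rho_k-L_k)\|\Delta\|^2$. The multiplier update raises it by $\|y_k^+-y_k\|^2_{R_k^{-1}}\le L_k^2\|\Delta\|^2/\rho_k$. The optimality condition reads
$$R_kr_k(w)=R_k\Delta+\nabla g_k(x_k+\Delta)-\nabla g_k(x_k).$$
Consequently,

$$\Psi(w)-\Psi(w^+)\ge\gamma_k\|\Delta\|^2,\qquad\|r_k(w)\|\le\tfrac32\|\Delta\|.\tag{5.5}$$

Agents selected in the same iteration can be processed one at a time without changing the result. Hence every iteration is a sequence of single-block updates satisfying (5.3) with a common $\gamma$.

**Step 2: the compact set.** By A1,

$$\Psi(w)\ge f(x)+\sum_{k\ge1}\frac{\rho_k-L_k}2\|r_k(w)\|^2.\tag{5.6}$$

So $\{\Psi\le\Psi(w^0)\}$ is compact by A2. Immediately after a server update,

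$$-\sum_kB_k^T\big(\nabla g_k(x_k)+R_k(B_kx-x_k)\big)\in\partial h(x).\tag{5.7}$$

Choose $\Gamma\ge\operatorname{dist}(0,\partial h(x^0))$ that bounds the norm of the left side on this level set. Put
$$\mathcal W=\{w:\Psi(w)\le\Psi(w^0),\ \operatorname{dist}(0,\partial h(x))\le\Gamma\}.$$
Every order keeps the state in $\mathcal W$.

The set $\{x:\operatorname{dist}(0,\partial h(x))\le\Gamma\}$ is closed. On it, the subgradient inequality gives
$$|h(x)-h(x')|\le\Gamma\|x-x'\|+\tfrac\mu2\|x-x'\|^2.$$
Thus $\mathcal W$ is compact and $\Psi$ is continuous on it. If the data are semialgebraic, so are $\mathcal W$, $\Psi$ and $r$.

**Step 3: condition (F).** If $0\notin S$, then $x$ is fixed on $E_S(\bar w,0)$, and $x_k=B_kx$ for $k\in S$. So this set has at most one point. If $S$ contains every block, then $r=0$ on it.

In the remaining case, $0\in S$ and the set $\mathcal I$ of agents outside $S$ is nonempty. Define

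$$G(x)=h(x)+\sum_{k\notin\mathcal I}g_k(B_kx)+\sum_{k\in\mathcal I}\psi_k(B_kx;\bar x_k)-\Psi(\bar w).\tag{5.8}$$

Let $w\in E_S(\bar w,0)$. Then $x_k=B_kx$ for $k\notin\mathcal I$, so $G(x)=\Psi(w)-\Psi(\bar w)=0$. Since $r_0(w)=0$, relation (5.7) holds, and it says that $0\in\partial G(x)$.

The function (5.8) has the form (5.1), with
$$F=h+\sum_{k\notin\mathcal I}g_k(B_k\cdot),\qquad z(x)=(B_kx)_{k\in\mathcal I}.$$
The vector $\lambda$ lists the diagonal entries of $(R_k)_{k\in\mathcal I}$. The state $\bar w$ affects only $c$ and $a$, and $F$ does not involve the penalty.

By A3, Lemma 5.1 gives an exceptional null set for each $\mathcal I$. Let $\mathcal N$ be the union of their preimages in the space of penalties. Outside $\mathcal N$, the vector $(B_kx)_{k\in\mathcal I}$ takes finitely many values on $E_S(\bar w,0)$. This vector determines $r$ there, so (F) holds.

**Step 4: conclusions 1 and 2.** The optimality condition for $\hat x=P(w)$ gives
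$$\operatorname{dist}(0,\partial f(\hat x))\le C\|r(w)\|,$$
and $\|x-\hat x\|\le\|r(w)\|$. Here and below, $C$ denotes constants independent of the order.

In a fair order, $r\to0$ by Lemma 5.2. Every limit point is therefore stationary, and the three limits in conclusion 1 follow. The steps tend to zero by (5.3), so the set of limit points is connected. It is a single point if the stationary points are isolated. Conclusion 2 is part 3 of the lemma.

**Step 5: conclusion 3.** The point $x^*$ is isolated in $X^*$, so $x^t\to x^*$. Consider late states $w,w'$ whose blocks outside a set $S$ agree. We claim that

$$\|w-w'\|\le C\sum_{k\in S}\big(\|r_k(w)\|+\|r_k(w')\|\big).\tag{5.9}$$

This is immediate if $0\notin S$. If $0\in S$, form $G$ as in (5.8), allowing $\mathcal I=\emptyset$. Since $R_k\succeq L_kI$, the function $G$ is $f$ plus a convex function. So $\partial G$ is strongly monotone near $x^*$, with a uniform modulus. The server's optimality condition gives
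$$\operatorname{dist}\big(0,\partial G(P(w))\big)\le C\sum_{k\in S}\|r_k(w)\|,$$
and likewise for $w'$. This bounds $\|P(w)-P(w')\|$, and (5.9) follows.

Use (5.9) after (5.4) in the induction of Lemma 5.2. It gives $\omega(\delta)\le C\sqrt\delta$ for late parts of the run. Let $e_j\ge0$ be the value of $\Psi-f(x^*)$ at the end of a late epoch $j$. Then $\|r\|^2\le C(e_{j-1}-e_j)$ throughout that epoch.

Just after a server update in epoch $j$, we have $x=P(w)$. Local strong convexity then gives
$$e_j\le\Psi(w)-f(x^*)\le f(x)-f(x^*)+C\|r\|^2\le C'\|r\|^2.$$
Hence $e_j\le C''(e_{j-1}-e_j)$, and $e_j$ decreases geometrically. By (5.6), $\|x^t-x^*\|^2\le Ce_{j-1}$ during epoch $j$. ∎

**Proof of Corollary 2.2.** Put $\Delta=x_k^+-x_k^t$. The function
$$z\mapsto\psi_k(z;x_k^t)-\psi_k(z;x_k^+)$$
is affine, and its gradient has norm at most $(\|R_k\|+L_k)\|\Delta\|$. By (5.5), its value at $B_kx^\tau$ is at least $\gamma_k\|\Delta\|^2$, and $\|B_kx^\tau-x_k^t\|\le\frac32\|\Delta\|$.

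If (2.1) holds, accepting the candidate lowers $\Psi$ by at least $\frac12\gamma_k\|\Delta\|^2$. Just before acceptance, $\|r_k\|\le(\frac32+\sigma_k)\|\Delta\|$. So accepted updates are $k$-steps for a smaller $\gamma$.

Lemma 5.2 now shows that $r$ converges and that $r_0\to0$. It also shows that $r_k\to0$ if agent $k$ is accepted infinitely often.

Otherwise agent $k$ is rejected infinitely often. At a rejection we have $x_k^\tau=x_k^{t+1}$, and therefore
$$\|r_k(w^\tau)\|\le\tfrac32\|\Delta\|<\frac3{2\sigma_k}\|r_k(w^{t+1})-r_k(w^\tau)\|.$$
Fairness forces $\tau\to\infty$, so the right side tends to zero. Hence $r_k\to0$ in this case too. Step 4 completes the proof. ∎

**Remark 5.3.** Condition (F) holds without A3 or genericity in two easy cases.

* If $h$ and all $g_k$ are convex, then all minimizers of (5.8) share the same $z(x)$.
* If $B_k=I$ and $\min_k\rho_k>\mu+\sum_kL_k$, then (5.8) is strongly convex.

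The second case needs a penalty that grows with $K$. By case 2 of Theorem 4.1, it has no analogue for general $B_k$.

**Remark 5.4.** Theorem 2.1 also holds if the agent's update is replaced by $x_k=B_kx$, $y_k=-\nabla g_k(x_k)$. This update costs one gradient and lowers $\Psi$ by at least $\frac12(\rho_k-L_k)\|r_k\|^2$, so it satisfies (5.3). The resulting algorithm is the MISO/Finito method [6, 15] with diagonal stepsizes.

### 5.4. Proof of Theorem 3.1

The server maintains $y=-\nabla\ell(x)$. Take $w_0=x$ and $w_k=(x_k,p_k)$, and let $\Psi$ be (3.2) with this value of $y$. Let $r_k(w)$ be the change that an update of block $k$ would make to $w_k$. Put
$$v=x-u-s,\qquad\pi=y+\rho v.$$
The updates are characterized by

$$\nabla\ell(x^+)+\pi+\rho(x^+-x)=0,\tag{5.10}$$

$$A_k^Tp_k^+\in\partial g_k(x_k^+),\qquad p_k^+=\pi-\rho\big(A_k(x_k^+-x_k)+D(p_k^+-p_k)\big).\tag{5.11}$$

In particular, $r_k$ depends only on $w_k$ and $\pi$.

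**Descent.** The agent's subproblem is jointly strongly convex. Indeed, by B4 the relevant Schur complement satisfies
$$A_k^T(\rho^{-1}I+D)^{-1}A_k-\mu I\succ0.$$
Hence $r_k$ is Lipschitz, and the agent's update satisfies (5.3). The map $r_0$ is Lipschitz because $\rho>L$.

The server's minimization lowers $\mathcal L_D$ by at least $\frac12(\rho-L)\|r_0\|^2$. After it, $v=\Delta y/\rho$, where $\Delta y$ is the multiplier increment. The multiplier update changes $v$ by $KD\Delta y$. It raises $\mathcal L_D$ by
$$\frac1\rho\|\Delta y\|^2+\frac{3K}2\|\Delta y\|_D^2+\frac{\rho K^2}2\|D\Delta y\|^2\le\frac{(1+\chi)^2L^2}\rho\|r_0\|^2.$$
So B4 gives (5.3) for the server as well.

**The compact set.** We have $\|s\|^2\le K\|D\|\sum_k\|p_k-y\|_D^2$. By B1,
$$\ell(x)+\langle y,x-u\rangle\ge\ell(u)-L\|v\|^2-L\|s\|^2.$$
Therefore
$$\Psi\ge f+\Big(\frac\rho2-L\Big)\|v\|^2+\Big(\frac12-\frac{L\chi}\rho\Big)\sum_k\|p_k-y\|_D^2.$$
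Both coefficients are positive, so the level sets of $\Psi$ are compact.

By (5.11), there is a $\Gamma$ such that $\operatorname{dist}(0,\partial g_k(x_k))\le\Gamma$ for all $k$ along all orders. Let $\mathcal W$ be the part of the initial level set on which these bounds hold. As in Step 2 above, $\mathcal W$ is compact and $\Psi$ is continuous on it.

**Condition (F).** The cases $S=\emptyset$ and $S=\{0,\dots,K\}$ are trivial. Otherwise it suffices to show that $\pi$ takes finitely many values on $E_S(\bar w,0)$. Let $\mathcal A$ and $\mathcal I$ be the sets of agents inside and outside $S$. On $E_S(\bar w,0)$, relation (5.11) gives
$$p_k=\pi,\qquad A_k^T\pi\in\partial g_k(x_k)\qquad(k\in\mathcal A).$$

Suppose first that $0\in S$, so that $\mathcal I\ne\emptyset$. Then (5.10) gives $\pi=y$ and $v=0$. Regard $(x_k)_{k\in\mathcal A}$, $x$ and $\pi$ as independent variables in
$$G=\sum_{k\in\mathcal A}\big(g_k(x_k)-\langle\pi,A_kx_k\rangle\big)+\ell(x)+\langle\pi,x\rangle+\sum_{k\in\mathcal I}\Big(g_k(\bar x_k)-\langle\pi,A_k\bar x_k\rangle+\tfrac12\|\bar p_k-\pi\|_D^2\Big).$$
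Each point of $E_S(\bar w,0)$ gives a stationary point of $G$; the equation in $\pi$ is $v=0$. The value of $G$ there is $\Psi(\bar w)$. Now $G-\Psi(\bar w)$ has the form (5.1), with $z=\pi$ and $\lambda=|\mathcal I|\operatorname{diag}D$.

Suppose next that $0\notin S$, so that $\mathcal A\ne\emptyset$. Then $x$ and $y$ are fixed. Put
$$b=x-\sum_{k\in\mathcal I}\big(A_k\bar x_k+D(\bar p_k-y)\big),\qquad W=\rho^{-1}I+|\mathcal A|D.$$
The definition of $\pi$ gives $W(\pi-y)=b-\sum_{k\in\mathcal A}A_kx_k$. So each point of $E_S(\bar w,0)$ gives a stationary point of
$$G=\sum_{k\in\mathcal A}\big(g_k(x_k)-\langle\pi,A_kx_k\rangle\big)+\langle\pi-y,b\rangle-\tfrac12\|\pi-y\|_W^2.$$
The value of $G$ there equals
$$\sum_{k\in\mathcal A}\big(g_k(x_k)-\langle y,A_kx_k\rangle\big)+\tfrac12\|\pi-y\|_W^2.$$
This differs from $\Psi(w)$ only by terms in the fixed blocks, so it is constant on $E_S(\bar w,0)$. After subtracting that constant, $G$ has the form (5.1), with $z=\pi$ and $\lambda=-\operatorname{diag}W$.

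In both cases, the function $F$ in (5.1) is independent of $D$ and $\bar w$. It is piecewise smooth by B3, using products of manifolds. Also, $\lambda$ is an invertible affine function of $\operatorname{diag}D$. Lemma 5.1 therefore gives (F) for almost every $D$, and the exceptional set does not depend on the initial point.

**Conclusion.** Equation (5.10) gives $v=O(\|r\|)$, and hence $\pi-y=O(\|r\|)$. By (5.11), both $p_k-y$ and $p_k^+-y$ are $O(\|r\|)$. Thus $s$ and $x-u$ are $O(\|r\|)$.

Let $x_k^+$ be the update that agent $k$ would compute from the state $w$. The point $(x_1^+,\dots,x_K^+)$ lies within $\|r\|$ of $(x_1,\dots,x_K)$. By (5.11), $f$ has a subgradient there with components
$$A_k^T\Big(p_k^++\nabla\ell\big(\textstyle\sum_jA_jx_j^+\big)\Big)=O(\|r\|).$$
Both assertions now follow from Lemma 5.2, as in Step 4 above. ∎
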